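# A Short Proof of the Error Bound for Policy Iteration With an Approximate Actor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Si, Liu and Mei bounded the value functions produced by policy iteration with a Volterra series actor. Their hypotheses are that each actor costs at most $\eta$ times as much as the greedy policy, that the optimal cost of the next state is at most $\gamma$ times the stage cost, and that the initial policy is within a constant factor of optimal. We obtain their bound, with the same constants, from one monotone sum and one chain of inequalities. The proof uses no Bellman operator, balancing multiplier or stability argument. For $\eta<1+1/\gamma$ it yields their asymptotic bound on the upper limit of the iterates. The limit itself exists when their improvement step is solved exactly. We also correct their sufficient condition on the actor error, and give an example showing why these qualifications are needed.**

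## I. Introduction

Policy iteration [1] is a basic tool of approximate dynamic programming. It alternates between evaluating a policy and replacing it by a greedy one. When the new policy must be represented by an approximator, or actor, each replacement introduces an error, and one has to know how these errors accumulate.

Guo, Si, Liu and Mei [2] studied this question for undiscounted deterministic systems. Their main estimate [2, Theorem 1] bounds the $i$th value function by an explicit multiple of the optimal one, and their two convergence theorems are derived from it. Its proof is only sketched. It follows the error bound method of Liu and Wei [3], which goes back to the relaxed dynamic programming of Lincoln and Rantzer [4]; see also [5]. The authors of [2] returned to the subject in [6], which we have not been able to consult.

The simplest complete proof that we know how to assemble along those lines has three stages. First, the greedy policy is shown to improve on the current one [7, Lemma 1]. Second, its cost is compared with a step of value iteration [7, proof of Theorem 4]. Third, that step is estimated by adding a multiple of an assumed inequality, chosen so that the Hamilton–Jacobi–Bellman (HJB) equation applies.

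For exact iterations, a more direct device is known: test the minimization with the optimal control. Bertsekas uses it for value iteration under a weighted-norm contraction hypothesis [8, Proposition 5.2]. Related bounds along optimal trajectories for exact policy iteration appear in [9] and [10, Theorem 1]. The recent work [11] treats errors in the evaluation step of linear-quadratic problems, which is a different error model.

This paper applies that device to the relative error of the inexact iteration. The first two stages become a single monotone sum. In the third, the stage cost is absorbed exactly, so there is no multiplier to find and no minimum to evaluate. What remains is the recursion $\varepsilon_{i+1}=(\eta-1)+q\varepsilon_i$, where $q=\eta\gamma/(\gamma+1)$. The monotone sum is the classical policy improvement argument, as in [5], [7], and the choice of test control is the one in [8]. Our contribution is the shorter, complete proof of the bound in [2] that results from combining them.

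Section II sets out the control problem, and Section III describes the iteration. Section IV contains all the proofs. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

Let the system be

$$x_{k+1}=F(x_k,u_k),\qquad k=0,1,2,\dots, \tag{1}$$

with stage cost $U(x,u)\ge 0$. The state and control sets are arbitrary. In [2] they are Euclidean spaces, and $U(x,u)=Q(x)+u^TRu$.

A policy $\mu$ maps states to controls. Its value function is

$$V^\mu(x)=\sum_{k=0}^{\infty}U(x_k,\mu(x_k))\in[0,\infty], \tag{2}$$

where $x_0=x$ and $x_{k+1}=F(x_k,\mu(x_k))$. Splitting off the first term gives

$$V^\mu(x)=U(x,\mu(x))+V^\mu\big(F(x,\mu(x))\big). \tag{3}$$

As in [2], we take as given an optimal policy $u^*$ with finite value function $V^*=V^{u^*}$.

## III. Policy Iteration With an Approximate Actor

### A. Policy evaluation

Let $u^{(0)},u^{(1)},\dots$ be the successive actors, and let $V^{(i)}=V^{u^{(i)}}$. Write

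$$H_i(x,a)=U(x,a)+V^{(i)}(F(x,a))$$

for the cost of applying the control $a$ once and following $u^{(i)}$ afterwards. By (3),

$$H_i(x,u^{(i)}(x))=V^{(i)}(x). \tag{4}$$

### B. Policy improvement

The unconstrained greedy policy and its value function are

$$\upsilon^{(i+1)}(x)\in\arg\min_a H_i(x,a),\qquad \Lambda^{(i+1)}=V^{\upsilon^{(i+1)}}. \tag{5}$$

As in [2, (22)], this minimum is taken to be attained. The algorithm of [2, (14)] selects the next actor by

$$u^{(i+1)}(x)\in\arg\min_{a\in\mathscr V(x)}H_i(x,a), \tag{6}$$

where $\mathscr V(x)$ is the set of controls that the Volterra actors can produce at $x$. For us, $\mathscr V(x)$ may be any set that does not depend on $i$. A trained actor need not solve (6) exactly, so we assume (6) only where we say so.

*Remark 1.* An actor with memory length $M$ is a policy on the enlarged state $(x_k,\dots,x_{k-M})$. Since our state set is arbitrary, such actors are covered, with the hypotheses read on the enlarged state.

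## IV. Convergence Analysis

The following conditions are required for all states $x$ and all $i\ge0$.

**Assumption 1.** For a constant $\eta\ge1$, $\;V^{(i+1)}(x)\le\eta\Lambda^{(i+1)}(x)$.

**Assumption 2.** For a constant $\gamma>0$, $\;V^*(F(x,u^*(x)))\le\gamma\,U(x,u^*(x))$.

**Assumption 3.** For a constant $\rho\ge1$, $\;V^{(0)}(x)\le\rho V^*(x)$.

These follow from conditions (25), (26) and (27) of [2], respectively, where the exact and approximate iterations start from the same policy. We do not need the assumptions of [2] on controllability, Lipschitz continuity, the equilibrium or stabilizing kernels.

**Lemma 1.** If a policy $\mu$ satisfies $H_i(x,\mu(x))\le V^{(i)}(x)$ for all $x$, then $V^\mu(x)\le H_i(x,\mu(x))$ for all $x$.

*Proof.* Along the trajectory of $\mu$ from $x$, put

$$s_N=\sum_{k<N}U(x_k,\mu(x_k))+V^{(i)}(x_N).$$

The hypothesis at $x_N$ gives $s_{N+1}\le s_N$. Since $V^{(i)}\ge0$, every partial sum of (2) is at most $s_1=H_i(x,\mu(x))$. □

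We can now prove the main estimate.

**Theorem 1.** Let Assumptions 1–3 hold. Put $q=\eta\gamma/(\gamma+1)$ and

$$\varepsilon_i=(\rho-1)q^i+(\eta-1)\sum_{j=0}^{i-1}q^j.$$

Then, for all $i\ge 0$ and all $x$,

$$V^{(i)}(x)\le(1+\varepsilon_i)V^*(x). \tag{7}$$

For $q\ne1$, this is the bound of [2, Theorem 1]:

$$V^{(i)}(x)\le\Big\{\rho q^i+(1-q^i)\frac{\eta}{1-\gamma(\eta-1)}\Big\}V^*(x). \tag{8}$$

*Proof.* The case $i=0$ is Assumption 3. Suppose that (7) holds for $i$. Fix $x$, and let $a=u^*(x)$ and $y=F(x,a)$. By (3) and Assumption 2,

$$V^*(x)=U(x,a)+V^*(y)\ge\tfrac{\gamma+1}{\gamma}V^*(y). \tag{9}$$

By (4) and (5), Lemma 1 applies to $\upsilon^{(i+1)}$. Hence

$$
\begin{aligned}
V^{(i+1)}(x)
&\le\eta\,H_i(x,\upsilon^{(i+1)}(x)) &&\text{by Assumption 1 and Lemma 1}\\
&\le\eta\,[U(x,a)+V^{(i)}(y)] &&\text{by (5)}\\
&\le\eta\,[V^*(x)+\varepsilon_iV^*(y)] &&\text{by (7) and the equality in (9)}\\
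&\le(\eta+q\varepsilon_i)\,V^*(x) &&\text{by (9) and }\varepsilon_i\ge0.
\end{aligned}
$$

Since $\eta+q\varepsilon_i=1+\varepsilon_{i+1}$, this proves (7). To obtain (8), sum the geometric series and use

$$1+\frac{\eta-1}{1-q}=\frac{\eta}{1-\gamma(\eta-1)}.\qquad\square$$

*Remark 2.* For comparison, the relaxed dynamic programming route first establishes $\Lambda^{(i+1)}\le\min_aH_i$. From $V^{(i)}\le bV^*$, it then estimates

$$
\begin{aligned}
\min_aH_i
&\le\min_a\Big\{U+bV^*(F)+\frac{b-1}{\gamma+1}\big[\gamma U-V^*(F)\big]\Big\}\\
&=\frac{1+\gamma b}{\gamma+1}\min_a\{U+V^*(F)\},
\end{aligned}
$$

and invokes the HJB equation. This calculation uses the multiplier $(b-1)/(\gamma+1)$, the inequality $V^*(F)\le\gamma U$ at every control, and the optimality of $V^*$.

The proof above uses none of the three. In particular, Theorem 1 remains true if $u^*$ is replaced throughout by any policy of finite cost. Form (7) also covers $q=1$, where (8) is undefined.

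The next result is [2, Theorem 2]. We include a proof that the limit exists, a point not addressed there.

**Theorem 2.** Let Assumptions 1–3 hold with $\eta<(\gamma+1)/\gamma$. Then, for all $x$,

$$V^*(x)\le\limsup_{i\to\infty}V^{(i)}(x)\le\frac{\eta}{1-\gamma(\eta-1)}V^*(x). \tag{10}$$

If the actors are generated by (6), the upper limit in (10) is a limit.

*Proof.* We have $V^{(i)}\ge V^*$ and $q<1$, so (10) follows from (8). Under (6), $u^{(i)}(x)\in\mathscr V(x)$ for $i\ge1$. Thus (4) gives $H_i(x,u^{(i+1)}(x))\le V^{(i)}(x)$, and Lemma 1 gives $V^{(i+1)}\le V^{(i)}$. A nonincreasing nonnegative sequence converges. □

It remains to consider [2, Theorem 3]. That statement keeps the hypothesis involving $\eta$ and the bound in (10). It replaces the requirement $\eta<(\gamma+1)/\gamma$ by a condition on $\delta u^{(i+1)}=u^{(i+1)}-\upsilon^{(i+1)}$. With the denominator cleared, the condition reads

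$$\gamma\,\Big\|\frac{\delta\Lambda^{(i+1)}(x)}{\delta\upsilon^{(i+1)}}\Big\|\,\|\delta u^{(i+1)}\|<\Lambda^{(i+1)}(x). \tag{11}$$

If $\eta<(\gamma+1)/\gamma$, the claimed conclusion is given by Theorem 2, and (11) is not needed. If $\eta\ge(\gamma+1)/\gamma$, the constant in (10) is undefined or negative, so the conclusion cannot hold where $V^*>0$. Theorem 2 therefore covers every value of $\eta$ for which the printed statement can be true.

The purpose of (11) is to force a small $\eta$. However, the argument in [2, (34)] treats a first-order expansion as exact, and Section V shows that (11) alone does not force this. The following version is valid.

**Theorem 3.** Let Assumptions 2 and 3 hold, with controls in $\mathbb R^m$. Suppose there are numbers $L_i(x)\ge0$ and a constant $\kappa\in[0,1)$ such that, for all $i$ and $x$,

$$V^{(i+1)}(x)\le\Lambda^{(i+1)}(x)+L_i(x)\|\delta u^{(i+1)}\|, \tag{12}$$

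$$\gamma L_i(x)\|\delta u^{(i+1)}\|\le\kappa\,\Lambda^{(i+1)}(x). \tag{13}$$

Then the conclusions of Theorem 2 hold with $\eta=1+\kappa/\gamma$.

*Proof.* Inequalities (12) and (13) give Assumption 1 with $\eta=1+\kappa/\gamma<(\gamma+1)/\gamma$. □

*Remark 3.* By the mean value theorem, (12) holds if $\mu\mapsto V^\mu(x)$ is differentiable, with derivative of norm at most $L_i(x)$, on the whole segment from $\upsilon^{(i+1)}$ to $u^{(i+1)}$. So two changes repair (11): bound the derivative along the segment, and make the strict inequality uniform.

## V. Example Study

Take the scalar system $F(x,u)=u$ with $U(x,u)=x^2+u^2$. It is controllable and Lipschitz, and $F(0,0)=0$. For $|K|<1$, the first-order Volterra actor $\mu(x)=Kx$ is stabilizing and has cost

$$V^\mu(x)=\frac{1+K^2}{1-K^2}\,x^2.$$

Here $u^*=0$ and $V^*(x)=x^2$. The inequality $V^*(F)\le\gamma U$ holds at every control with $\gamma=1$, so the threshold for $\eta$ is $2$. For each of these actors, the greedy policy is $\upsilon^{(i+1)}=0$, and $\Lambda^{(i+1)}(x)=x^2$. We consider two sequences of actors with training error, so that (6) is not solved exactly.

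First, let the gain alternate between $1/2$ and $0$. Assumptions 1–3 hold with $\eta=\rho=5/3<2$, but $V^{(i)}(x)$ alternates between $5x^2/3$ and $x^2$. Without (6), the upper limit in (10) therefore cannot in general be replaced by a limit.

Second, let the gain always be $3/4$. Then $V^{(i)}(x)=25x^2/7$, so Assumption 1 requires $\eta\ge25/7>2$. For any direction $h$ with $|h(z)|\le C|z|$, and for small $t$,

$$x^2\le V^{th}(x)\le\frac{1+C^2t^2}{1-C^2t^2}\,x^2.$$

The derivative of the cost at the greedy policy is therefore zero, and (11) holds at every $x\ne0$. Thus (11) does not imply Assumption 1 for any $\eta<(\gamma+1)/\gamma$.

## VI. Conclusion and Discussion

Under Assumptions 1–3, the error bound of [2] follows by comparing the greedy control with the optimal control for a single step. Each iteration multiplies the bound on the relative error by $q=\eta\gamma/(\gamma+1)$ and adds $\eta-1$. This gives the finite-iteration bound, the threshold $\eta<1+1/\gamma$ and the limiting constant, without using any property of Volterra series. As in [2], policy evaluation is exact throughout, and errors in the critic are not covered.
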